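# Exact thresholds and optimal kernels for nonlinear additive principal component analysis of exchangeable functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear additive functional principal component analysis (NAFPCA) when the number of curves per subject is proportional to the number $n$ of subjects. The curves are conditionally independent given hidden labels of the subjects and channels. Their conditional laws differ from a common law by order $n^{-1/2}$, in a centered square-integrable direction that is otherwise arbitrary. We find the limits of the leading eigenvalues for every fixed bounded kernel, and then optimize over all such kernels. Some scalar kernel produces an eigenvalue outside the noise spectrum if and only if an explicit constant $\tau_1$ exceeds one. Some $r\times r$ matrix-valued kernel does so if and only if $\tau_r>1$, and $\tau_r/\tau_1$ can equal $\sqrt r$. Above the threshold, a permutation rule finds a suitable kernel without knowledge of the model, and its scores are correlated with functions of the hidden labels. Below it, the leading scores of every nondegenerate kernel of that size are uninformative. Under a chi-square bound and in the absence of main effects, if $\tau_\infty<1$, then no statistic built from interactions among $o(n)$ curves separates the model from independence. In two examples, no test of any kind does.

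*Keywords:* Functional data analysis; Kernel selection; Matrix-valued kernel; Order determination; Phase transition

## 1. Introduction

Multichannel recordings, such as electroencephalograms, give a vector $X=(X^1,\ldots,X^p)$ of curves for each of $n$ subjects, and $p$ is often comparable to $n$. Song and Li [30] proposed to summarize such data by solving

$$
\text{maximize}\quad \operatorname{var}[\phi_1(X^1)+\cdots+\phi_p(X^p)]\quad\text{subject to}\quad \sum_{i=1}^p\|\phi_i\|_{\mathfrak M}^2=1, \tag{1}
$$

where $\mathfrak M$ is a reproducing kernel Hilbert space of functions of one curve. This additive form of kernel principal component analysis [28] is called NAFPCA. The kernel is meant to capture nonlinear dependence, and additivity is meant to avoid the curse of dimensionality.

The theory in [30] keeps $p$ fixed, which leaves three questions open. How weak a nonlinear dependence can NAFPCA find when $p$ is large? Which kernel is best, and can it be chosen from the data? How much is lost through additivity?

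In this paper we address these questions when $p/n\to\alpha\in(0,\infty)$. The law of each curve is a perturbation of order $n^{-1/2}$ of a common unknown law. The perturbation depends nonparametrically on a hidden label of the subject and a hidden label of the channel. To it we attach constants $\tau_1\le\tau_2\le\cdots\le\tau_\infty$. For bounded kernels that do not depend on $n$, we prove the following.

1. The leading sample eigenvalues have deterministic limits, which are explicit for scalar kernels (Theorem 1).
2. Some $r\times r$ matrix-valued kernel gives an eigenvalue outside the noise spectrum if and only if $\tau_r>1$. If $\tau_r<1$, the leading components of every nondegenerate kernel of that size are uninformative (Theorem 2, the main result).
3. One permutation rule attains this threshold for all these models, with no knowledge of the law of the curves and no smoothness assumption (Theorem 3).
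4. Under a chi-square bound and with no main effects, statistics of coordinate degree $o(n)$ cannot separate the model from independence when $\tau_\infty<1$ (Theorem 4).

In the sense of the last statement, additivity costs nothing. Restricting (1) to real-valued functions does have a cost: for every $q$ there is a model in which the best scalar kernel needs $q$ times as many channels as a matrix-valued one. We also give an example in which tuning by explained variance selects an uninformative kernel over an informative one.

Phase transitions in linear principal component analysis go back to [2], and the scalar formula in Theorem 1 has the form familiar from [1,6]. Kernels applied to a whole high-dimensional vector behave differently; see [9,12]. When the law of each entry depends on one real parameter, it is known that the entries should be transformed by the score function [16,19,24], which can be estimated from the data [23]. Optimal weights for heterogeneous linear models were studied in [4,14,21].

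Constants like $\tau_\infty$ appear as generalized Kesten–Stigum thresholds for known finite-dimensional models in [17,20,26]. Complex or matrix weights are used in synchronization [29] and in multi-index regression [10]. To our knowledge, the exact optimum over all kernels of each size, and its attainment in an unknown nonparametric model, are new.

Our proofs rely on the random matrix results of [3,5,7,18] and on a rank-restricted form of Haagerup's Cauchy–Schwarz inequality (see [25]). The construction of the optimal kernel is modeled on the Bethe Hessian [21,27]. Theorem 4 adapts the methods of [17,24].

Section 2 introduces the model and the thresholds, and Section 3 the sample procedure. Section 4 contains the theorems and their proofs. Examples are given in Section 5 and concluding remarks in Section 6.

## 2. Population-level development

Let $\mathscr H$ be a separable Hilbert space, and let $X_a^i\in\mathscr H$ be the curve of subject $a$ in channel $i$. Let $Z_1,\ldots,Z_n\sim\nu$ and $W_1,\ldots,W_p\sim\pi$ be independent unobserved labels in Polish spaces. Given the labels, the curves are independent and

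$$
X_a^i\sim P_n(\cdot\mid Z_a,W_i).
$$

The array is exchangeable in subjects and in channels. Given the channel labels, the subjects form an i.i.d. sample, and the dependence among the $p$ curves of subject $a$ is carried by $Z_a$. The following assumption holds throughout.

**Assumption 1.** We have $p/n\to\alpha\in(0,\infty)$. There are a law $P_0$ on $\mathscr H$ and a function $h\in L_2(\nu\times\pi\times P_0)$, with $\int h\,d\nu=0$ and $\int h\,dP_0=0$, such that

$$
E\big\|\sqrt n\{P_n(\cdot\mid Z,W)-P_0\}-h(Z,W,\cdot)P_0\big\|_{\rm TV}^2\to0 .
$$

The assumption holds for the densities $1+n^{-1/2}h$ whenever $h$ is bounded and centered as above. It also holds for any family that is differentiable in quadratic mean at $P_0$, evaluated at the parameter $n^{-1/2}\vartheta(z,w)$, where $\vartheta$ is bounded and centered in $z$.

Since $\mathscr H$ is arbitrary, a channel may consist of several dependent curves of different kinds. It may also consist of a fixed number of observation times together with the noisy values recorded at them.

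We write $E_0$ for expectation under $P_0$. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $s_j(\cdot)$ denote the operator norm, the Hilbert–Schmidt norm and the $j$th singular value, and $\otimes$ is the Kronecker product. For an operator-valued function $B$ on $\mathscr H$, let $\|B\|_2^2=E_0\|B(X)\|_{\rm HS}^2$.

**Definition 1.** A *kernel of size $r$* is a function $\kappa(x,y)=\Phi(x)\Phi(y)^*$, where $\Phi(x)$ is a linear map from a separable Hilbert space $\mathfrak F$ to $\mathbb R^r$, and $\Phi$ is bounded, measurable and independent of $n$. It is *nondegenerate* if $\Phi$ is not $P_0$-almost surely constant.

The associated space $\mathfrak M$ consists of the $\mathbb R^r$-valued functions $\Phi(\cdot)\omega$, $\omega\in\mathfrak F$; see [22]. NAFPCA with this kernel is problem (1), with the variance replaced by the trace of the covariance matrix. The Gaussian kernel $\exp(-\gamma\|x-y\|^2)$ used in [30] has size one.

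Let $H(x):L_2(\pi)\to L_2(\nu)$ be the integral operator with kernel $h(\cdot,\cdot,x)$. For a Hilbert–Schmidt operator $A$ on $L_2(\nu)$, put

$$
\mathcal T(A)=E_0[H(X)^*AH(X)].
$$

**Definition 2.** For $r\ge1$, let

$$
\tau_r=\sqrt\alpha\,\sup\{\|\mathcal T(A)\|_{\rm HS}:\ A\succeq0,\ \|A\|_{\rm HS}=1,\ \operatorname{rank}A\le r\},\qquad \tau_\infty=\lim_{r\to\infty}\tau_r .
$$

For square-integrable operator-valued functions $B$ and $B'$, write

$$
[B,B']=\sqrt\alpha\,E_0[B(X)\otimes B'(X)].
$$

This pairing is continuous, since $\|[B,B']\|\le\sqrt\alpha\|B\|_2\|B'\|_2$.

**Lemma 1.** *If the operators $B(x)$ map into a fixed space of dimension at most $r$, then*

$$
\|[B,H]\|^2\le\tau_r\,\|[B,B]\|. \tag{2}
$$

*Moreover, $\tau_r=\sup_\Pi\|[\Pi H,\Pi H]\|$, where $\Pi$ ranges over orthogonal projections of rank at most $r$. Finally, $\tau_\infty=\|[H,H]\|$ and $\tau_r\le\sqrt r\,\tau_1$.*

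**Proof of Lemma 1.** Take unit vectors with Schmidt decompositions $u=\sum_{j\le r}a_j\,e_j\otimes f_j$ and $v=\sum_kb_k\,e_k'\otimes g_k$, where $a_j,b_k\ge0$. Then

$$
\langle u,[B,H]v\rangle=\sqrt\alpha\,E_0\sum_{j,k}a_jb_k\langle e_j,Be'_k\rangle\langle f_j,Hg_k\rangle .
$$

By the Cauchy–Schwarz inequality, its square is at most

$$
\Big\{\sqrt\alpha\,E_0\sum_{j,k}a_jb_k\langle e_j,Be'_k\rangle^2\Big\}\Big\{\sqrt\alpha\,E_0\sum_{j,k}a_jb_k\langle f_j,Hg_k\rangle^2\Big\}.
$$

The first factor is the bilinear form of $[B,B]$ at the unit vectors $\sum a_je_j\otimes e_j$ and $\sum b_ke'_k\otimes e'_k$. The second equals $\sqrt\alpha\sum_kb_k\langle g_k,\mathcal T(A)g_k\rangle$ with $A=\sum a_jf_jf_j^*$, so it is at most $\tau_r$. This proves (2).

Taking $B=\Pi H$ and using $\|[\Pi H,\Pi H]\|\le\|[\Pi H,H]\|$ gives $\|[\Pi H,\Pi H]\|\le\tau_r$. Conversely, when tensors are identified with Hilbert–Schmidt operators, $[\Pi H,\Pi H]^*$ is the map $A\mapsto\sqrt\alpha\,\mathcal T(\Pi A\Pi)$. Projecting on the range of $A$ gives the reverse inequality for the supremum.

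The formula for $\tau_\infty$ follows by letting $\Pi$ increase to the identity. The last bound follows from the triangle inequality, since $\operatorname{tr}A\le\sqrt r$ in Definition 2. □

## 3. Sample-level implementation

### 3.1. NAFPCA with a matrix-valued kernel

Identify $(\mathbb R^r)^n$ with $\mathbb R^r\otimes\mathbb R^n$, and let $Q$ subtract the mean over subjects. Define the block operator

$$
D=n^{-1/2}\big(\Phi(X_a^i)\big)_{a\le n,\,i\le p}:\ \mathfrak F^p\to(\mathbb R^r)^n .
$$

The sample version of (1) is the singular value problem for $QD$. Its eigenvalues $\hat\lambda_j=s_j(QD)^2$ and unit score vectors $\hat u_j$ are the eigenvalues and eigenvectors of

$$
n^{-1}Q(K_1+\cdots+K_p)Q,\qquad K_i=\big(\kappa(X_a^i,X_b^i)\big)_{a,b\le n}.
$$

For $u\in(\mathbb R^r)^n$ and $f\in L_2(\nu)$, define the overlap

$$
\operatorname{ov}(u,f)=\Big|n^{-1/2}\sum_{a=1}^nf(Z_a)u(a)\Big|^2 .
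$$

**Definition 3.** A score vector $\hat u$ is *informative* if there are $c>0$ and fixed functions $f_1,\ldots,f_m$ such that $P\{\sum_l\operatorname{ov}(\hat u,f_l)\ge c\}\to1$. It is *uninformative* if $\operatorname{ov}(\hat u,f)\to0$ in probability for every $f\in L_2(\nu)$.

### 3.2. Selection of the kernel and the number of components

Permute the subjects uniformly at random, independently in each channel. Let $D^\circ$ be the resulting operator, and put $\hat\lambda^\circ=\|QD^\circ\|^2$. As in parallel analysis [8,11], we estimate the number of significant components by

$$
\hat d_\epsilon=\#\{j:\hat\lambda_j>(1+\epsilon)\hat\lambda^\circ\}.
$$

Given a finite or countable list of kernels with $\operatorname{tr}\kappa_l(x,x)\le1$, we choose

$$
\hat l\in\operatorname*{argmax}_{l\le n}\ l^{-2}\hat\Delta_l,\qquad \hat\Delta_l=\hat\lambda_1(\kappa_l)^{1/2}-\hat\lambda^\circ(\kappa_l)^{1/2}. \tag{3}
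$$

Let $\hat\Delta$ be the maximum value. A related comparison with permuted data was used to choose a Gaussian bandwidth in [15].

The *universal list of size $r$* is defined as follows. Fix a countable dense subset of $\mathscr H$. Take all matrices $\Phi$ with $r$ rows and finitely many columns whose entries are rational linear combinations of the functions $\exp(-\|\cdot-y\|^2)$, with $y$ in that subset. Rescale each so that $\sup_x\|\Phi(x)\|_{\rm HS}\le1$, and enumerate them in any order. For $r=\infty$, take the union over all finite sizes. These lists depend only on $\mathscr H$.

## 4. Asymptotic results

Since $Q$ removes constants, we assume $E_0\Phi=0$ in the proofs. Convergence of random quantities is in probability.

### 4.1. Reduction to finitely many features

We first need a norm bound that is free of the dimension of $\mathfrak F$.

**Lemma 2.** *Let $Y=(Y_{ai})$ be an $n\times p$ array of independent centered operators from $\mathfrak F$ to $\mathbb R^r$, with $\|Y_{ai}\|_{\rm HS}\le b$. Suppose that all row and column sums of $E\|Y_{ai}\|_{\rm HS}^2$ are at most $v^2$. Then, with $k=\lceil\log(n+p)\rceil$ and a universal constant $C$,*

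$$
(E\|Y\|^{2k})^{1/(2k)}\le C(v+b\sqrt k).
$$

**Proof of Lemma 2.** By symmetrization, we may multiply the entries by independent signs $\varepsilon_{ai}$, at the cost of a factor 2. Let $\bar Y$ be the scalar matrix $(\varepsilon_{ai}\|Y_{ai}\|_{\rm HS})$.

In the expansion of $\operatorname{tr}(YY^*)^k$, each product of signs has mean 0 or 1. The trace of each product of blocks is bounded by the product of their Hilbert–Schmidt norms. Hence

$$
E\|Y\|^{2k}\le E\operatorname{tr}(\bar Y\bar Y^{\mathsf T})^k\le nE\|\bar Y\|^{2k}.
$$

The bound of [5] for independent bounded symmetric entries is $P(\|\bar Y\|>Cv+t)\le(n+p)\exp\{-t^2/(Cb^2)\}$. Integrating it completes the proof. □

Let $\Phi_m$ be the restriction of $\Phi$ to the first $m$ eigenvectors of $E_0[\Phi^*\Phi]$. We regard it as a matrix, or extend it by zero to $\mathfrak F$.

Choose orthonormal bases $(f_j)$ of the centered functions in $L_2(\nu)$ and $(g_k)$ of $L_2(\pi)$, each consisting of bounded functions. Let $H_m(x)=(\langle f_j,H(x)g_k\rangle)_{j,k\le m}$, and let $h_m$ be the corresponding truncation of $h$. In a space of dimension less than $m$, we use the whole basis. Put

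$$
U=\big(n^{-1/2}f_j(Z_a)\big)_{a,j},\qquad V=\big(p^{-1/2}g_k(W_i)\big)_{i,k}.
$$

Given the labels, couple each $X_a^i$ maximally with a curve $\tilde X_a^i\sim P_0$, independently over $(a,i)$. The $\tilde X_a^i$ are then i.i.d. and independent of the labels. Define the noise and signal matrices

$$
N_m=n^{-1/2}\big(\Phi_m(\tilde X_a^i)\big)_{a,i},\qquad S_m=(I\otimes U)[\Phi_m,H_m](I\otimes V)^{\mathsf T}.
$$

**Lemma 3.** *For every $m\ge0$ there is a matrix $N_m^\circ$, with the same law as $N_m$, such that*

$$
\|D-N_m-S_m\|\le\epsilon_m+o_P(1),\qquad \|D^\circ-N_m^\circ\|\le\epsilon_m+o_P(1),
$$

*where $\epsilon_m=C(\|\Phi-\Phi_m\|_2+\|\Phi\|_2\|h-h_m\|_2)\to0$. In addition,*

$$
E\|QD\|+E\|QD^\circ\|\le C\sup_x\|\Phi(x)\|_{\rm HS}. \tag{4}
$$

*The constant $C$ does not depend on $n$, $m$ or the kernel.*

**Proof of Lemma 3.** Let $\bar D$ be the conditional mean of $D$ given the labels. By Assumption 1, its blocks are $n^{-1}E_0[\Phi\,h(Z_a,W_i,\cdot)]$, up to an error of total Hilbert–Schmidt norm $o_P(1)$. The blocks of $S_m$ are $\{\alpha/(np)\}^{1/2}E_0[\Phi_mh_m(Z_a,W_i,\cdot)]$. The law of large numbers for two-sample averages gives

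$$
\|\bar D-S_m\|_{\rm HS}\le\sqrt\alpha\,(\|\Phi-\Phi_m\|_2\|h\|_2+\|\Phi\|_2\|h-h_m\|_2)+o_P(1).
$$

Given the labels, the blocks of $\sqrt n(D-\bar D-N_m)$ are independent, centered and bounded. Their second moments are at most $8b^2\delta_{ai}+2\|\Phi-\Phi_m\|_2^2$. Here $b=\sup\|\Phi\|_{\rm HS}$, and $\delta_{ai}$ is the conditional probability that $X_a^i\ne\tilde X_a^i$.

By Assumption 1, the variables $n\delta_{11}^2$ are uniformly integrable. Thus $P(\delta_{11}>\epsilon)=o(1/n)$ for each $\epsilon>0$. Every row or column sum of $(\delta_{ai})$ is at most

$$
\epsilon(n+p)+\#\{(a,i):\delta_{ai}>\epsilon\}=\epsilon(n+p)+o_P(n).
$$

Since $\epsilon$ is arbitrary, Lemma 2 and Markov's inequality give the first bound.

These estimates are unchanged when the entries of each column are permuted. Let $N_m^\circ$ be the permuted version of $N_m$. It remains to show that the permuted version of $S_m$ has norm $o_P(1)$.

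That matrix is a finite sum of Kronecker products of fixed matrices with matrices of the form

$$
L=(np)^{-1/2}\big(f(Z_{\sigma_i(a)})g(W_i)\big)_{a,i},
$$

where the $\sigma_i$ are the permutations, $f$ and $g$ are bounded, and $f$ is centered. For $i\ne i'$, the average $n^{-1}\sum_af(Z_{\sigma_i(a)})f(Z_{\sigma_{i'}(a)})$ has second moment $O(1/n)$. Hence $E\|L^{\mathsf T}L\|_{\rm HS}^2=O(1/n)$, as required.

Finally, $E\|\bar D\|_{\rm HS}^2\le Cb^2$, and Lemma 2 gives $E\|D-\bar D\|\le Cb$. The same bounds hold after permutation, which proves (4). □

### 4.2. The noise spectrum

Fix $m$, and write $F=\Phi_m$ and $N=N_m$. For block-diagonal matrices $A=A_1\oplus A_2$, define

$$
\eta(A)=\alpha E_0[FA_2F^{\mathsf T}]\oplus E_0[F^{\mathsf T}A_1F],\qquad \varrho_m=\inf_{A\succ0}\|A^{-1}+\eta(A)\|.
$$

Consider the equation

$$
A^{-1}+\eta(A)=tI. \tag{5}
$$

We call a solution $A\succ0$ *stable* if $B=A_1^{1/2}FA_2^{1/2}$ satisfies $\|[B,B]\|<1$. We also write

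$$
A^\uparrow=(A_1\otimes I_n)\oplus(A_2\otimes I_p),\qquad \operatorname{dil}(Y)=\begin{pmatrix}0&Y\\Y^{\mathsf T}&0\end{pmatrix},\qquad \mathcal N=\operatorname{dil}(N).
$$

**Lemma 4.** *For each fixed $j$, $s_j(N)\to\varrho_m$, and $\varrho_m^2\ge\|\eta(I)\|$. Equation (5) has a stable solution if and only if $t>\varrho_m$. This solution $G(t)$ is unique, satisfies $G'(t)\prec0$, and tends to zero as $t\to\infty$. For $t>\varrho_m$ and unit vectors $u,v$ independent of $N$,*

$$
u^{\mathsf T}\{(t-\mathcal N)^{-1}-G(t)^\uparrow\}v\to0. \tag{6}
$$

**Proof of Lemma 4.** The matrix $\mathcal N$ has dimension $O(n)$ and is a sum of independent centered matrices of norm $O(n^{-1/2})$. The covariance matrix of its entries has norm $O(1/n)$, and $\|E\mathcal N^2\|=O(1)$. Under these conditions, the spectrum and resolvent comparisons of [3], combined with the universality theorems of [7], give

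$$
\|\mathcal N\|\le\|\mathcal N_{\rm free}\|+o_P(1),\qquad \|E(\zeta-\mathcal N)^{-1}-\mathcal G_n(\zeta)\|\to0\quad(\zeta\notin\mathbb R).
$$

Here $\mathcal N_{\rm free}$ is the matrix-valued semicircular element with the covariance of $\mathcal N$. Its matrix Cauchy transform $\mathcal G_n$ satisfies $\mathcal G_n^{-1}+E[\mathcal N\mathcal G_n\mathcal N]=\zeta I$. By Lehner's formula [18], $\|\mathcal N_{\rm free}\|\le\|\mathcal A^{-1}+E[\mathcal N\mathcal A\mathcal N]\|$ for every $\mathcal A\succ0$.

We have $E[\mathcal NA^\uparrow\mathcal N]=\eta_n(A)^\uparrow$, where $\eta_n$ is $\eta$ with $p/n$ in place of $\alpha$. It follows that $\limsup\|\mathcal N_{\rm free}\|\le\varrho_m$.

Expansion in $1/\zeta$ shows that $\mathcal G_n=G_n^\uparrow$, where $G_n$ is the Cauchy transform of a matrix-valued probability measure whose moments are polynomials in $p/n$. These measures converge weakly to a measure $\mu$ on $[-\varrho_m,\varrho_m]$. Its second moment is $\eta(I)$, and its Cauchy transform $G$ solves (5). If $t$ lies to the right of the support of $\mu$, then $G(t)\succ0$, so $t\ge\varrho_m$ by the definition of $\varrho_m$. Thus $\varrho_m$ is the right endpoint of the support.

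Next let $\mathcal R=(\zeta-\mathcal N)^{-1}$, $x=\mathcal Ru$ and $y=\mathcal Rv$. Denote the blocks of $x$ by $x_a$ for subjects and $x^i$ for channels, and similarly for $y$. By the resolvent identity applied twice, resampling $\tilde X_a^i$ changes $u^{\mathsf T}\mathcal Rv$ by at most

$$
Cn^{-1/2}(|x_a||y^i|+|x^i||y_a|)+Cn^{-1}(|x_a|+|x^i|).
$$

The squares sum to $O(1/n)$, so the Efron–Stein inequality gives $\operatorname{var}(u^{\mathsf T}\mathcal Rv)=O(1/n)$, conditionally on $u$ and $v$.

This proves (6) at nonreal points. It extends to $t>\varrho_m$ because $\|\mathcal N\|\le\varrho_m+o_P(1)$. It also shows that the empirical spectral distribution converges to a law with the same support as $\mu$. Hence $s_j(N)\to\varrho_m$. The stated properties of $G'(t)$ and of the limit at infinity follow from $G(t)=\int(t-x)^{-1}\mu(dx)$.

It remains to treat stability. Let $\mathcal L_A(Y)=A\eta(Y)A$, a completely positive map. After conjugation by $A^{1/2}$, it becomes

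$$
Y_1\oplus Y_2\mapsto\alpha E_0[BY_2B^{\mathsf T}]\oplus E_0[B^{\mathsf T}Y_1B].
$$

Its spectral radius is therefore $\|[B,B]\|$. For $t>\varrho_m$, differentiating (5) shows that $Y=-G'(t)\succ0$ satisfies $Y-\mathcal L_G(Y)=G^2\succ0$. So $\mathcal L_G$ has spectral radius less than one, and $G(t)$ is stable.

Conversely, let $A$ be a stable solution at $t$, and put $Y=\sum_{k\ge0}\mathcal L_A^k(A^2)$. Then

$$
(A+\epsilon Y)^{-1}+\eta(A+\epsilon Y)=(t-\epsilon)I+O(\epsilon^2),
$$

so $\varrho_m<t$. Subtracting the equations for $A$ and $G=G(t)$ gives $A-G=A\,\eta(A-G)\,G$. Write $\eta$ in Kraus form, iterate this identity $k$ times, and apply the Cauchy–Schwarz inequality. We obtain

$$
\|A-G\|\le\|\mathcal L_A^k(I)\|^{1/2}\,\|A-G\|\,\|\mathcal L_G^k(I)\|^{1/2}\to0.
$$

Thus $A=G$. □

### 4.3. Phase transition for a given kernel

For $t>\varrho_m$, put $B_{m,t}=G_1(t)^{1/2}\Phi_mG_2(t)^{1/2}$. By Lemma 4,

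$$
\|[B_{m,t},B_{m,t}]\|<1. \tag{7}
$$

This constraint is the same for every kernel, which will allow us to optimize over kernels.

**Lemma 5.** (i) *For fixed $j$ and $m$, $s_j(Q(N_m+S_m))$ converges to*

$$
t_{j,m}=\sup\big(\{\varrho_m\}\cup\{t>\varrho_m:\ s_j([B_{m,t},H_m])>1\}\big).
$$

(ii) *Suppose that the kernel is nondegenerate and that, for some $\epsilon>0$, $\|[B_{m,t},H_m]\|\le1-\epsilon$ for all large $m$ and all $t>\varrho_m$. Then $\hat u_j$ is uninformative for every fixed $j$.*

**Proof of Lemma 5.** (i) Fix $t>\varrho_m$. Let the columns of $O$ be an orthonormal basis of the $r$ directions removed by $Q$. Let $\Lambda$ be the compression of $t-\mathcal N$ to their orthogonal complement. With probability tending to one, $\Lambda\succ0$ and

$$
\Lambda^{-1}=\mathcal R-\mathcal RO(O^{\mathsf T}\mathcal RO)^{-1}O^{\mathsf T}\mathcal R,\qquad \mathcal R=(t-\mathcal N)^{-1}.
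$$

Put $\mathbf U=(I\otimes QU)\oplus(I\otimes V)$ and $J=\operatorname{dil}([\Phi_m,H_m])$. Since $U^{\mathsf T}QU\to I$ and $V^{\mathsf T}V\to I$, relation (6) gives $\mathbf U^{\mathsf T}\mathcal RO\to0$ and

$$
\Gamma_n:=\mathbf U^{\mathsf T}\Lambda^{-1}\mathbf U\to\Gamma:=(G_1\otimes I)\oplus(G_2\otimes I).
$$

The number of singular values of $Q(N_m+S_m)$ above $t$ is the number of negative eigenvalues of $\Lambda-\mathbf UJ\mathbf U^{\mathsf T}$. By Sylvester's law of inertia, this is the number of eigenvalues above one of

$$
\Gamma_n^{1/2}J\Gamma_n^{1/2}\to\operatorname{dil}([B_{m,t},H_m]).
$$

For $t'>t$ we have $G(t')\prec G(t)$, so $B_{m,t'}=C_1B_{m,t}C_2$ with $\|C_1\|,\|C_2\|<1$. Each positive singular value of $[B_{m,t},H_m]$ is therefore strictly decreasing in $t$. Also, $Q(N_m+S_m)-N_m$ has bounded rank, so interlacing gives $s_j(Q(N_m+S_m))\ge\varrho_m-o_P(1)$. Together these facts prove (i).

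(ii) We first bound $G_1(t)$ uniformly over large $m$ and $\varrho_m<t<\varrho_m+1$. The $\varrho_m$ are bounded above by $1+\|\eta(I)\|$, which is bounded in $m$. They are bounded away from zero by Lemma 4 and nondegeneracy.

On the subspace $\{e:\Phi^*e=0\ \ P_0\text{-a.s.}\}$, equation (5) gives $G_1e=e/t$. Let $e$ be a unit eigenvector of $G_1$ orthogonal to this subspace, with eigenvalue $g$. The second block of (5) gives

$$
g\,E_0[\Phi_m^{\mathsf T}ee^{\mathsf T}\Phi_m]\prec tI.
$$

By compactness, the norm of this expectation is bounded away from zero, uniformly over such $e$ and large $m$. So $G_1(t)$ is uniformly bounded.

Choose $c>0$, independent of $m$ and $t$, with $c\|G_1(t)\|\le\epsilon/2$. Put $J'=J+c(I\oplus0)$. Then $\Gamma^{1/2}J'\Gamma^{1/2}\preceq(1-\epsilon/2)I$, and hence $\Lambda-\mathbf UJ'\mathbf U^{\mathsf T}\succeq0$ with probability tending to one.

Evaluate this quadratic form at the $j$th pair of singular vectors of $QD$, with the right vector projected on the first $m$ features. By Lemma 3 and part (i),

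$$
c\sum_{l\le m}\operatorname{ov}(\hat u_j,f_l)\le2t-2s_j(QD)+2\epsilon_m+o_P(1)\le2(t-\varrho_m)+4\epsilon_m+o_P(1).
$$

Letting $t\downarrow\varrho_m$ and $m\to\infty$ shows that $\operatorname{ov}(\hat u_j,f_l)\to0$ for each $l$. The overlap with constants is zero, and $\operatorname{ov}(\hat u_j,f)\le n^{-1}\sum_af(Z_a)^2$. The conclusion therefore extends to all $f\in L_2(\nu)$. □

For a nondegenerate scalar kernel, let $c_1\ge c_2\ge\cdots$ be the positive eigenvalues of the centered kernel under $P_0$, with orthonormal eigenfunctions $\psi_k$. Put $H^{(k)}=E_0[\psi_k(X)H(X)]$. For $\theta>c_1$, define

$$
\Psi(\theta)=\theta+\alpha\theta\sum_k\frac{c_k}{\theta-c_k},\qquad M(\theta)=\alpha\sum_k\frac{c_k}{\theta-c_k}H^{(k)}H^{(k)*}.
$$

Let $\theta_+>c_1$ be the unique solution of $\alpha\sum_kc_k^2/(\theta-c_k)^2=1$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\kappa$ be a kernel of size $r$.*

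(i) *There are constants $\lambda_1\ge\lambda_2\ge\cdots\ge\lambda_+$ such that $\hat\lambda_j\to\lambda_j$ for each fixed $j$, and $\hat\lambda^\circ\to\lambda_+$. They are continuous in $\Phi$ with respect to $\|\cdot\|_2$.*

(ii) *The number of outliers, $d(\kappa)=\#\{j:\lambda_j>\lambda_+\}$, is at most $r\sqrt\alpha\|h\|_2^2$. For $j\le d(\kappa)$, $\hat u_j$ is informative. If $\kappa$ is nondegenerate, then $P\{\hat d_\epsilon=d(\kappa)\}\to1$ for every sufficiently small fixed $\epsilon>0$.*

(iii) *If $\kappa$ is scalar and nondegenerate, then $\lambda_+=\Psi(\theta_+)$, and $d(\kappa)$ is the number of eigenvalues of $M(\theta_+)$ above one. For $j\le d(\kappa)$, $\lambda_j=\Psi(\theta_j)$, where $\theta_j>\theta_+$ solves $s_j(M(\theta_j))=1$. If $\|M(\theta_+)\|<1$, then $\hat u_j$ is uninformative for every fixed $j$.*

**Proof of Theorem 1.** (i) Lemmas 3–5 and interlacing give

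$$
|s_j(QD)-t_{j,m}|\le\epsilon_m+o_P(1),\qquad \big|\|QD^\circ\|-\varrho_m\big|\le\epsilon_m+o_P(1).
$$

Hence $t_{j,m}$ and $\varrho_m$ are Cauchy sequences in $m$, and their limits are $\sqrt{\lambda_j}$ and $\sqrt{\lambda_+}$. The operators $D$ and $D^\circ$ are linear in $\Phi$. Lemma 3, applied with $m=0$ to the difference of two feature maps, shows that these limits are Lipschitz in $\Phi$.

(ii) Write $B=B_{m,t}$. By (7), $E_0(e^{\mathsf T}Be')^2\le\alpha^{-1/2}$ for all unit vectors $e,e'$. Thus $\|E_0[B\psi]\|_{\rm HS}^2\le r\alpha^{-1/2}E_0\psi^2$ for every $\psi\in L_2(P_0)$. Summing over the entries $\psi$ of $H_m$ gives

$$
\|[B,H_m]\|_{\rm HS}^2\le r\sqrt\alpha\|h\|_2^2 .
$$

If $\lambda_j>\lambda_+$, then $t_{j,m}>\varrho_m$ for large $m$. For some $t$, this matrix then has $j$ singular values above one, which proves the bound on $d(\kappa)$.

Next, by Lemma 3,

$$
s_j(QD)\le\|N_m\|+\|S_m^{\mathsf T}\hat u_j\|+\epsilon_m+o_P(1).
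$$

If $\lambda_j>\lambda_+$ and $m$ is large and fixed, then $\|S_m^{\mathsf T}\hat u_j\|$ stays above a positive constant with probability tending to one. Since $\|S_m^{\mathsf T}\hat u_j\|^2\le\{C+o_P(1)\}\sum_{l\le m}\operatorname{ov}(\hat u_j,f_l)$, the vector $\hat u_j$ is informative. The claim about $\hat d_\epsilon$ follows from (i), because $d(\kappa)<\infty$ and $\lambda_+>0$.

(iii) Here $\Phi_m=(\sqrt{c_k}\,\psi_k)_{k\le m}$, and $G_1$ is a number. Put $\theta=t/G_1$. Equation (5) becomes

$$
G_1G_2=\operatorname{diag}\{(\theta-c_k)^{-1}\},\qquad t^2=\Psi_m(\theta),
$$

where the subscript $m$ indicates truncation. Consequently $B_{m,t}=(\{c_k/(\theta-c_k)\}^{1/2}\psi_k)_{k\le m}$, and

$$
\|[B_{m,t},B_{m,t}]\|^2=\alpha\sum_{k\le m}\frac{c_k^2}{(\theta-c_k)^2}=1-\Psi_m'(\theta),\qquad [B_{m,t},H_m][B_{m,t},H_m]^{\mathsf T}=M_m(\theta).
$$

Stable solutions thus correspond exactly to $\theta>\theta_{+,m}$, and $\varrho_m^2=\Psi_m(\theta_{+,m})$.

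As $m\to\infty$, we have $\theta_{+,m}\to\theta_+$, while $\Psi_m\to\Psi$ and $M_m\to M$ locally uniformly on $(c_1,\infty)$. The positive eigenvalues of $M(\theta)$ are continuous and strictly decreasing, so the points at which they cross one also converge. The claims now follow from Lemma 5. □

The order criterion of [30], designed for fixed $p$, retains every eigenvalue above $1/\log(n+1)$. Since $\lambda_+>0$ for a nondegenerate kernel, the order it selects diverges in the present regime.

### 4.4. Optimal kernels

We now come to the main result.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $1\le r<\infty$. There is a kernel of size $r$ with an outlier if and only if $\tau_r>1$. If $\tau_r<1$, then $\hat u_j$ is uninformative for every nondegenerate kernel of size $r$ and every fixed $j$.*

**Proof of Theorem 2.** For any kernel of size $r$, inequalities (2) and (7) give

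$$
\|[B_{m,t},H_m]\|\le\|[B_{m,t},H]\|\le\sqrt{\tau_r}\qquad(t>\varrho_m).
$$

If $\tau_r\le1$, then $t_{1,m}=\varrho_m$ for all $m$, so there is no outlier. If $\tau_r<1$, Lemma 5(ii) applies.

Now let $\tau_r>1$. By Lemma 1, there is a projection $\Pi$ of rank at most $r$ with $\tau:=\|[\Pi H,\Pi H]\|>1$. Choose $c$ with $\tau^{-1}<c<\tau^{-1/2}$. Then $B=c\,\Pi H$ satisfies

$$
\|[B,B]\|<1<\|[B,H]\|. \tag{8}
$$

These inequalities persist under small changes of $B$ in $\|\cdot\|_2$. We may therefore take $B$ to be a bounded centered matrix function with $r$ rows and finitely many columns. Put

$$
A_1=I+\alpha E_0[BB^{\mathsf T}],\qquad A_2=I+E_0[B^{\mathsf T}B],\qquad \Phi=A_1^{-1/2}BA_2^{-1/2},
$$

so that the kernel is

$$
\kappa(x,y)=A_1^{-1/2}B(x)A_2^{-1}B(y)^{\mathsf T}A_1^{-1/2}. \tag{9}
$$

For large $m$ we have $\Phi_m=\Phi$, up to a change of orthonormal basis. The two blocks of $A^{-1}+\eta(A)$ are

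$$
A_1^{-1/2}(I+\alpha E_0[BB^{\mathsf T}])A_1^{-1/2}=I,\qquad A_2^{-1/2}(I+E_0[B^{\mathsf T}B])A_2^{-1/2}=I.
$$

Thus $A$ solves (5) at $t=1$, and it is stable by the first inequality in (8). Lemma 4 gives $\lambda_+<1$ and $B_{m,1}=B$. By the second inequality in (8), $\|[B,H_m]\|>1$ for large $m$. Hence $\lambda_1\ge1>\lambda_+$. □

The kernel (9) depends on the unknown $h$ and $P_0$. The next theorem shows that not knowing them leaves the threshold unchanged.

**Theorem 3.** *Suppose that Assumption 1 holds. For any list of kernels as in Section 3.2, $\hat\Delta$ converges to a constant $\Delta\ge0$, which is positive if and only if some listed kernel has an outlier. In that case, the kernel selected by (3) has an outlier with probability tending to one, and its first score vector is informative.*

*For the universal list of size $r\in\{1,2,\ldots,\infty\}$, we have $\Delta>0$ if and only if $\tau_r>1$.*

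**Proof of Theorem 3.** By Theorem 1, $\hat\Delta_l\to\Delta_l:=\lambda_1(\kappa_l)^{1/2}-\lambda_+(\kappa_l)^{1/2}$. By (4), the $\Delta_l$ are bounded and $E\sum_{l>L}l^{-2}|\hat\Delta_l|\le C/L$. Hence

$$
\sup_l\,l^{-2}|\hat\Delta_l-\Delta_l|\to0,\qquad \hat\Delta\to\Delta=\sup_l\,l^{-2}\Delta_l.
$$

If $\Delta>0$, then with probability tending to one $\hat l$ belongs to the finite set $\{l:l^{-2}\Delta_l>\Delta/2\}$. Theorem 1(ii) applies to each kernel in this set.

For the last claim, we check that the Gaussian functions in the universal list span a dense subspace of $L_2(P_0)$. If $g$ is orthogonal to all of them, then by continuity

$$
\int e^{2\langle x,y\rangle}e^{-\|x\|^2}g(x)\,P_0(dx)=0\qquad\text{for all }y\in\mathscr H.
$$

Every one-dimensional projection of the finite signed measure $e^{-\|x\|^2}g(x)P_0(dx)$ then has zero Laplace transform. So its characteristic functional vanishes, and $g=0$.

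Having an outlier is invariant under rescaling of $\Phi$, and it is an open condition by Theorem 1(i). If $\tau_r>1$, the list therefore contains an approximation to a multiple of (9) that has an outlier. When $r=\infty$, we apply this to a finite size $r'$ with $\tau_{r'}>1$. The converse follows from Theorem 2. □

### 4.5. Lower bounds for other procedures

Let $\mathbb P_n$ be the law of the observed array, and let $\mathbb Q_n=P_0^{np}$. Under $\mathbb Q_n$ we have $h=0$ and $\hat\Delta\to0$. By Theorem 3, NAFPCA separates the two laws whenever $\tau_\infty>1$. We now consider $\tau_\infty<1$.

**Assumption 2.** The law $P_n(\cdot\mid z,w)$ has density $1+n^{-1/2}h_n(z,w,\cdot)$ with respect to $P_0$. Moreover, $h_n\to h$ in $L_2$, $\sup_{n,z,w}E_0h_n^2(z,w,X)<\infty$, and $\int h_n\,d\nu=\int h_n\,d\pi=0$.

The last condition excludes main effects, which can be seen by simply averaging a feature over channels or subjects. For $\zeta=(z,z')$ and $\omega=(w,w')$, define

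$$
R(\zeta,\omega)=E_0[h_n(z,w,X)h_n(z',w',X)].
$$

A statistic has *coordinate degree at most $k$* if it is a sum of $\mathbb Q_n$-square-integrable functions, each depending on at most $k$ curves [17].

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $\tau_\infty<1$.*

(i) *There are $\delta,C>0$ such that, for all large $n$, every statistic $T$ of coordinate degree at most $\delta n$ satisfies*

$$
|E_{\mathbb P_n}T-E_{\mathbb Q_n}T|\le C\{\operatorname{var}_{\mathbb Q_n}(T)\}^{1/2}.
$$

(ii) *Suppose also that $h_n=h$ and that $R$ has a finite singular value decomposition $\sum_j\rho_ja_j(\zeta)b_j(\omega)$. Suppose that the vectors $a=(a_j)$ and $b=(b_j)$ satisfy $Ee^{\langle y,a\rangle}\le e^{|y|^2/2}$ and $Ee^{\langle y,b\rangle}\le e^{|y|^2/2}$ for all $y$. Then $\mathbb P_n$ is contiguous to $\mathbb Q_n$, so no test has both error probabilities tending to zero.*

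**Proof of Theorem 4.** Let $L=d\mathbb P_n/d\mathbb Q_n$. Take an independent copy of the labels, and put

$$
\zeta_a=(Z_a,Z_a'),\qquad \omega_i=(W_i,W_i'),\qquad R_{ai}=R(\zeta_a,\omega_i),\qquad S=n^{-1}\sum_{a,i}R_{ai}.
$$

(i) The Hoeffding component of $L$ indexed by a set $\mathcal I$ of curves has squared norm $E\prod_{(a,i)\in\mathcal I}(R_{ai}/n)$. Every monomial in the $R_{ai}$ has nonnegative mean, since this mean is the squared norm of an expected tensor product. So the projection of $L$ on the statistics of degree at most $\delta n$ has squared norm at most

$$
\sum_{k\le\delta n}ES^k/k!. \tag{10}
$$

By the Cauchy–Schwarz inequality, it suffices to bound (10).

The function $R$ is uniformly bounded and centered in each argument. By Lemma 1, its norm as an integral operator satisfies $\sqrt{p/n}\,\|R\|\to\tau_\infty$. Fix $\tau\in(\tau_\infty,1)$ and a small $\epsilon>0$.

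Split $R=R'+R''$, where $R'$ contains the singular values above $\epsilon$, and split $S=S'+S''$ accordingly. The number of these singular values is at most a constant $C_\epsilon$. Their singular functions are centered and bounded by $C_\epsilon$. For large $n$,

$$
|S'|\le\tau|\xi||\xi'|,
$$

where $\xi$ and $\xi'$ are independent normalized sums of $n$ and $p$ i.i.d. vectors. These vectors are bounded and centered, with identity covariance.

If $\delta$ is small enough, then $E\exp(s\langle y,\xi\rangle)\le\exp\{(1+\epsilon)s^2/2\}$ for unit vectors $y$ and $s^2\le\delta n$. Use the inequality $|x|^k\le\{k/(es)\}^k(e^{sx}+e^{-sx})$ with $s=\sqrt k$, and take an $\epsilon$-net of the unit sphere. This gives

$$
E|\xi|^k\le C_\epsilon(1-\epsilon)^{-k}e^{\epsilon k/2}(k/e)^{k/2}\qquad(k\le\delta n),
$$

and likewise for $\xi'$. Therefore

$$
\|S'\|_{L_k}\le C_\epsilon^{2/k}\,\tau(1-\epsilon)^{-2}e^{\epsilon}\,k/e .
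$$

For the remainder, the moment inequality for decoupled degenerate $U$-statistics [13] gives, for $k\ge2$,

$$
\|S''\|_{L_k}\le C\big\{\sqrt k\,\|R''\|_{L_2}+k\|R''\|+(k^{3/2}n^{-1/2}+k^2n^{-1})\|R''\|_{L_\infty}\big\}\le C(\sqrt k+\epsilon k)+C_\epsilon\sqrt\delta\,k .
$$

Choose first $\epsilon$, then $\delta$, and then a large $k_0$. We obtain $\|S\|_{L_k}\le\tau'k/e$ for $k_0\le k\le\delta n$, with $\tau'<1$. The lower moments are bounded through the $k_0$th. Since $k!\ge(k/e)^k$, the sum (10) is bounded.

(ii) Each $1+R_{ai}/n$ is an inner product of two densities and is therefore nonnegative. Hence

$$
E_{\mathbb Q_n}L^2=E\prod_{a,i}(1+R_{ai}/n)\le Ee^S.
$$

Write $S=\langle\xi,\Sigma\xi'\rangle$, where $\Sigma=\sqrt{p/n}\operatorname{diag}(\rho_j)$ and $\xi,\xi'$ are the normalized sums of $a(\zeta_a)$ and $b(\omega_i)$. With $g$ a standard normal vector,

$$
Ee^S\le Ee^{|\Sigma\xi'|^2/2}=Ee^{\langle g,\Sigma\xi'\rangle}\le Ee^{|\Sigma g|^2/2}=\det(I-\Sigma^2)^{-1/2}.
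$$

This is bounded because $\|\Sigma\|\to\tau_\infty<1$, and contiguity follows. □

## 5. Examples

In each example the conditional densities are $1+n^{-1/2}h$. The functions $\chi_1,\chi_2,\ldots$ are bounded, centered and orthonormal in $L_2(P_0)$. They represent nonlinear features of a curve and need not be known to the analyst. Assumptions 1 and 2 hold in all cases.

### 5.1. One hidden factor

Let $h=z\sum_{l\le q}\beta_lw_l\chi_l(x)$, where $z,w_1,\ldots,w_q$ are independent random signs. Then

$$
\tau_1=\tau_\infty=\Big(\alpha\sum_l\beta_l^4\Big)^{1/2}.
$$

The function $R=zz'\sum_l\beta_l^2w_lw_l'$ satisfies the conditions of Theorem 4(ii). Thus scalar NAFPCA with rule (3) and the universal list attains the information-theoretic detection threshold.

For a given scalar kernel, $\|M(\theta_+)\|$ equals $\tau_1$ times the cosine of the Hilbert–Schmidt angle between

$$
\sum_k\frac{c_k}{\theta_+-c_k}\psi_k\psi_k^*\qquad\text{and}\qquad\sum_l\beta_l^2\chi_l\chi_l^*.
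$$

If $P_0$ has infinite support, the first operator has infinite rank for every Gaussian kernel. The cosine is then less than one, so each fixed Gaussian kernel has a strictly suboptimal threshold.

### 5.2. Hidden phases and orientations

Let $z$ and $w$ be uniform angles, representing the latencies of a subject and a channel. Let

$$
h=\beta\{\chi_1(x)\cos(z+w)+\chi_2(x)\sin(z+w)\}.
$$

In the bases $\sqrt2(\cos,\sin)$, we have $\mathcal T(A)=(\beta^2/4)(\operatorname{tr}A)I_2$ for symmetric $A$. Therefore

$$
\tau_1^2=\alpha\beta^4/8,\qquad \tau_2^2=\tau_\infty^2=\alpha\beta^4/4.
$$

Here $R=\beta^2\cos(z-z'+w-w')$. Theorem 4(ii) applies, because $Ee^{\sqrt2s\cos z}=\sum_k(s^2/2)^k/(k!)^2\le e^{s^2/2}$. There are three regimes.

- If $\alpha\beta^4<4$, no test is consistent.
- If $4<\alpha\beta^4<8$, a kernel of size two gives informative scores, while the leading scores of every nondegenerate scalar kernel are uninformative.
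- If $\alpha\beta^4>8$, a scalar kernel suffices.

The gap can be arbitrarily large. Let $z$ be a uniformly distributed $q\times q$ orthogonal matrix, let $w$ be uniform on the unit sphere of $\mathbb R^q$, and put $h=\beta\,\chi(x)^{\mathsf T}zw$ with $\chi=(\chi_1,\ldots,\chi_q)^{\mathsf T}$.

In the bases $\sqrt q\,z_{jk}$ and $\sqrt q\,w_k$, we have $H(x)=(\beta/q)\,\chi(x)\otimes I_q$. Thus $\mathcal T(A)$ is $(\beta/q)^2$ times the sum of the $q$ diagonal blocks of $A$. The Hilbert–Schmidt norm of this sum is at most $\min(\operatorname{tr}A,\sqrt q\|A\|_{\rm HS})$. Equality holds for $A=\Pi\otimes e_1e_1^{\mathsf T}$, where $\Pi$ is a projection of rank $\min(r,q)$. Hence

$$
\tau_r=\sqrt\alpha\,(\beta/q)^2\sqrt{\min(r,q)}.
$$

For given $n$ and $\beta$, the best scalar kernel needs $q$ times as many channels as the best kernel of size $q$.

### 5.3. Tuning by explained variance

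Let $P_0$ be uniform on the vertices of a rectangle in $\mathscr H$ with sides $1$ and $\epsilon$. Let $\chi$ be the sign that distinguishes the two ends of the short side. Take $\alpha=1/3$ and $h=\sqrt6\,zw\chi(x)$, with $z$ and $w$ random signs.

Consider the Gaussian kernel, and put $a=e^{-\gamma}$ and $b=e^{-\gamma\epsilon^2}$. The centered eigenvalues are

$$
\tfrac14(1-a)(1+b),\qquad \tfrac14(1+a)(1-b),\qquad \tfrac14(1-a)(1-b),
$$

and the second has eigenfunction $\chi$. We apply Theorem 1(iii) to two bandwidths and let $\epsilon\to0$.

For $\gamma=\epsilon^{-1}$, the eigenvalues tend to $(1/2,0,0)$. Then $\|M(\theta_+)\|\to0$ and $\lambda_1=\lambda_+\to(1+3^{-1/2})^2/2>1.24$.

For $\gamma=\epsilon^{-3}$, they tend to $(1/4,1/4,1/4)$. Then $\theta_+\to1/2$ and $\theta_1\to3/4$, so $\lambda_+\to1$ and $\lambda_1\to9/8$.

Fix a small $\epsilon$. The variance criterion of [30], applied with one component and a common bandwidth from these two, selects $\gamma=\epsilon^{-1}$ with probability tending to one. Its leading scores are uninformative. Rule (3) selects $\gamma=\epsilon^{-3}$, whose first score vector is informative.

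## 6. Conclusion

For exchangeable arrays of weakly dependent curves with $p$ proportional to $n$, we have found the exact outlier threshold of NAFPCA over all fixed bounded kernels of each size. A permutation rule attains it without knowledge of the model. Under Assumption 2, matrix-valued kernels reach the point below which statistics of low coordinate degree fail, while scalar kernels can miss it by an arbitrarily large factor.

Several limitations remain. The channels share a baseline law, and we have not treated kernels that vary with $n$ or are tuned separately for each channel. The behavior of the scores at $\tau_r=1$ is open. Theorem 3 is pointwise in $(P_0,h)$ and gives no rate, so the universal list is a theoretical device. Finally, Theorem 4(i) concerns a class of statistics and is not a proof of computational hardness. Impossibility for all tests is proved only under the conditions of Theorem 4(ii).
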